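# Causal Graphs That Cannot Be Falsified: A Counterexample to the Henson–Lal–Pusey Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph with hidden variables can be checked against observational data only if it rules out some distribution. Henson, Lal and Pusey (2014) gave a graphical condition under which a graph imposes nothing beyond conditional independence. This condition has been conjectured to be necessary as well, and exhaustive studies of small graphs have supported the conjecture. We show that it is false, by constructing an explicit graph that fails the condition and yet realises every distribution on every choice of finite alphabets. We also show that looking for forbidden supports, a principal technique for proving that a graph is falsifiable, is incomplete: a second graph realises every support but excludes an explicit distribution of binary variables. Both proofs are elementary and use no computer search.

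## 1 Introduction

### 1.1 Motivation

Conclusions drawn from a causal graph are only as reliable as the graph, so it matters whether data could ever contradict it. When all variables are observed, the testable content of a graph consists of its conditional independences. Hidden variables complicate the picture. The instrumental variable graph, for example, implies no conditional independence among its observed variables, but still constrains their distribution through inequalities (Pearl, 1995).

Which graphs impose constraints beyond conditional independence? The answer determines which causal hypotheses can be tested, and which ones a structure learning algorithm can tell apart. Henson, Lal and Pusey (2014) introduced rewriting rules that certify the absence of such constraints. The claim that these rules succeed whenever the constraints are absent is known as the *HLP conjecture* (see Khanna et al., 2024). To our knowledge it has remained open.

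### 1.2 Contribution

- Firstly, we identify a simple structure, called a *pivot*, that a graph must contain if the HLP rules are to certify it as unfalsifiable (Proposition 2.2).
- Secondly, we construct an unfalsifiable graph with no pivot, which disproves the conjecture (Theorem 4.1). The graph realises every distribution exactly, and does not depend on the alphabet sizes.
- Finally, we construct a falsifiable graph that realises every support (Theorem 5.1). Hence two graphs can have the same realisable supports on all finite alphabets without being observationally equivalent.

### 1.3 Related work

Evans (2018) determined the equality constraints of discrete hidden variable models. Evans (2023) showed that such a model has no nontrivial inequality constraints exactly when it equals the model of a graph without hidden variables. This does not say how to recognise such graphs, which is what the HLP conjecture would provide.

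The conjecture was examined on small graphs by Henson et al. (2014) and Pienaar (2017). The closest work to ours is Khanna et al. (2024), who confirmed it for all but three of the thousands of graphs with at most four observed variables. They use d-separation, e-separation (Evans, 2012) and the search for unrealisable supports (Fraser, 2020). Ansanelli et al. (2026) combine rewriting rules with such techniques to order small graphs by the distributions they realise. Our results show that neither the HLP rules nor the support method suffices in general.

Other methods derive the constraints of a given graph (Wolfe et al., 2019; Sachs et al., 2026). They operate on fixed alphabets, whereas our question concerns all finite alphabets at once.

## 2 Background

### 2.1 Setup and notation

A *causal graph* is a directed acyclic graph whose vertices are either observed or latent. It *realises* a law $P$ of the observed variables if $P$ arises when each variable is a function of its parents and of independent private noise. Observed variables take values in finite alphabets, and latent variables are unrestricted.

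We call a graph *unfalsifiable* (or saturated) if it realises every law on every choice of finite alphabets, and *falsifiable* otherwise. A graph *realises a support* $\Sigma$ if it realises some law whose support is exactly $\Sigma$.

We write $[k]=\{1,\dots,k\}$, and $d$ for Hamming distance. For vertices $a,b$, we write $a\leadsto b$ if there is a directed path from $a$ to $b$, of length at least one, whose interior vertices are all latent.

### 2.2 The HLP condition

Henson et al. (2014) showed that none of the following operations enlarges the set of realised laws:

1. deleting an edge;
2. deleting an isolated latent vertex;
3. adding $a\to b$ when $a\leadsto b$;
4. adding $a\to b$ when $a$ has a latent parent and every parent of $a$ is a parent of $b$.

A graph satisfies the *HLP condition* if these operations can turn it into a graph that has no latent vertices and implies no additional conditional independences among the observed variables. Such a graph realises every law that obeys its observed d-separations. The HLP conjecture asserts the converse.

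### 2.3 A limitation of the HLP rules

**Definition 2.1 (Pivot).** A *pivot* is a pair $(v,w)$ such that

- $v$ is observed, and either $w=v$ or $w$ is latent with $w\leadsto v$;
- every observed $u\ne v$ satisfies $v\leadsto u$ or $w\leadsto u$.

**Proposition 2.2.** *An unfalsifiable graph that satisfies the HLP condition has a pivot.*

All proofs are given in Appendix A.

**Intuition.** The obvious way to generate an arbitrary law is the chain rule: sample one variable, make its value known to all the others, and continue. A pivot permits the first step, since every other variable sees either $v$ or the randomness that produced it. A counterexample must generate arbitrary laws even though no variable can go first.

## 3 A family of graphs without pivots

Let $k\ge2$ and $r\ge1$, and let $\mathcal S$ be a nonempty family of proper subsets of $[k]$. The graph $G(k,r,\mathcal S)$ has the following vertices and edges.

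- There are observed *sources* $X_1,\dots,X_k$, which have no observed parents.
- There are observed *sinks* $Z_{s,i}$ for $0\le s\le r$ and $i\in[k]$. The observed parents of $Z_{s,i}$ are all the sources except $X_i$.
- For each $S\in\mathcal S$, a latent root $U_S$ points to every sink and to the sources $X_i$ with $i\in S$.
- For each $0\le s\le r$, a latent root $T_s$ points to every observed vertex except $Z_{s,1},\dots,Z_{s,k}$.

**Proposition 3.1.** *The graph $G(k,r,\mathcal S)$ has no pivot.*

We next express realisability in terms of the sources alone. Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$ be their joint alphabet.

**Definition 3.2 (Scheme).** A *scheme* consists of independent finite-valued variables $U_S$ and $T_s$, all of whose values have positive probability, and a function $F(u,t)\in\mathcal X$ such that

- **(S1)** $F_i$ does not depend on $u_S$ when $i\notin S$;
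- **(S2)** changing a single $t_s$ never changes exactly one coordinate of $F$.

The *law* of the scheme is that of $F(U,T)$.

**Lemma 3.3.** *If the marginal of $P$ on the sources is the law of a scheme, then $G(k,r,\mathcal S)$ realises $P$.*

**Intuition.** There are two kinds of randomness. Each $U_S$ can make arbitrary changes, but misses some source. Each $T_s$ reaches every source, but may not change just one of them, because the corresponding sink would not notice the change.

## 4 An unfalsifiable graph

### 4.1 Statement of result

**Theorem 4.1.** *Let $k=1004$ and $r=10^{10}$, and let $\mathcal S$ consist of all subsets of size $k-1$. Then $G(k,r,\mathcal S)$ is unfalsifiable and does not satisfy the HLP condition. In particular, the HLP conjecture is false.*

We fix these parameters throughout this section and its proofs. We write $U_i$ for $U_{[k]\setminus\{i\}}$, so (S1) says that $F_i$ does not depend on $U_i$.

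### 4.2 Building blocks

Call a scheme *basic* if it does not depend on $T_1,\dots,T_r$. Several schemes can always be defined on the same latent variables, by letting each latent variable carry independent components. Two basic schemes $F,F'$ on the same latent variables are *compatible* if $d(F,F')\neq1$ at every value of those variables.

**Lemma 4.2 (Decomposition).** *Every law on $\mathcal X$ is a mixture of the laws of at most two basic schemes.*

**Intuition.** In the first scheme, $T_0$ chooses $X_1$ and a random matching converts it into $X_2$, so these two coordinates always change together. In the second scheme their roles are reversed. Two components suffice however large the alphabets are.

We cannot simply toss a coin to choose between the components. No $U_i$ is visible to every source, and a coin stored in one $T_s$ could violate (S2). We therefore spread the choice over many latent variables.

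**Lemma 4.3 (Mixing).** *Let $F^1,\dots,F^N$ be basic schemes on the same latent variables, with repetitions allowed, and let $w_1,\dots,w_N\ge0$ sum to one. Suppose that*
$$w_{j+1}+\dots+w_{j'-1}>r^{-1/2}$$
*whenever $j<j'$ and $F^j,F^{j'}$ are not compatible. Then $\sum_jw_j\,\mathrm{Law}(F^j)$ is the law of a scheme.*

**Intuition.** We select a component using a uniform random variable that no single $T_s$ can move by more than $r^{-1/2}$. Incompatible components can then be kept apart by placing a third between them as a buffer.

### 4.3 Finding the buffers

Let $\eta=1/500$. Given a law $p$ on $\mathcal X$, call a coordinate *quiet* if it takes some value with probability at least $1-\eta$.

**Proposition 4.4.** *If $p$ has at most four quiet coordinates, then it is the law of a scheme.*

**Proposition 4.5.** *If $p$ has at least five quiet coordinates, then it is the law of a scheme.*

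**Intuition.** In the first case, $p$ puts non-negligible mass on two regions at distance at least three. Every point is at distance at least two from one of them, so these regions supply the buffers. In the second case, five sources rarely leave their usual values. The latent variables hidden from those five are then almost as useful as a coin shared by everyone, and we use them to build a buffer.

## 5 Falsification beyond supports

To prove that a graph is falsifiable, it suffices to exhibit a support that it cannot realise. The next result shows that such a certificate need not exist.

**Theorem 5.1.** *Let $k=128$ and $r=8$, and let $\mathcal S$ consist of all subsets of size two. Then:*

1. *$G(k,r,\mathcal S)$ realises every nonempty support on every choice of finite alphabets.*
2. *It does not realise the following law of binary variables. The source vector equals $0$ with probability $1/2$ and equals each unit vector with probability $1/(2k)$, and $Z_{s,i}=X_i$ for all $s,i$.*

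**Intuition.** Pairwise latent variables can make any number of events mutually exclusive while leaving each of them possible. However, the probabilities of these events must decay geometrically. This restriction is invisible at the level of supports.

## 6 Discussion

We have shown that a graph can be observationally equivalent to a complete graph even though the HLP rules cannot establish this. We have also shown that a graph can be falsifiable without forbidding any support.

**Limitations.** The graph in Theorem 4.1 has about $10^{13}$ observed vertices. We have not optimised the constants, and the result does not decide the three four-variable graphs left open by Khanna et al. (2024). Like the conjecture, it concerns finite alphabets.

**Future work.** It would be interesting to find the smallest counterexample, and to determine whether the conjecture holds when each latent variable has at most two children. The computational complexity of recognising unfalsifiable graphs is a further natural question.

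## Appendix A: Proofs

### A.1 Proof of Proposition 2.2

An unfalsifiable graph has no d-separations among its observed vertices. If it satisfies the HLP condition, the operations therefore turn it into a complete graph without latent vertices. The first vertex $v$ of that graph gives a pivot $(v,v)$. So it suffices to show that if one operation turns $G$ into $G'$, and $G'$ has a pivot $(v,w)$, then $G$ has a pivot.

Operations 1–3 create no new instance of $\leadsto$, so the claim holds for them.

Suppose operation 4 adds $a\to b$, and let $h$ be any latent parent of $a$. Consider a path with latent interior that uses the new edge. If it does not start at $a$, we can skip $a$, since the preceding vertex is a parent of $b$. If it starts at $a$, we can replace $a$ by $h$. Hence:

- for $c\ne a$, if $c\leadsto u$ in $G'$, then $c\leadsto u$ in $G$;
- if $a\leadsto u$ in $G'$, then $a\leadsto u$ or $h\leadsto u$ in $G$.

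There are four cases.

1. If $a\notin\{v,w\}$, then $(v,w)$ is a pivot of $G$.
2. If $a=v=w$, then $(v,h)$ is a pivot of $G$.
3. If $a=w\ne v$, then $a$ is latent, so $a\leadsto u$ implies $h\leadsto u$. Again $(v,h)$ is a pivot of $G$.
4. If $a=v\ne w$, choose $h$ to be the vertex preceding $v$ on a path witnessing $w\leadsto v$ in $G$. Then $h\leadsto u$ implies $w\leadsto u$, so $(v,w)$ is a pivot of $G$. ∎

### A.2 Proof of Proposition 3.1

All latent vertices are roots, so $\leadsto$ is just the parent relation. Suppose $(v,w)$ is a pivot.

- If $w=v$, then a source other than $v$ is not a child of $v$.
- If $w=U_S$, take $i\notin S$. Then $X_i$ differs from $v$ and is a child of neither $v$ nor $w$.
- If $w=T_s$, then $v$ must be a parent of all of $Z_{s,1},\dots,Z_{s,k}$. These have no common observed parent.

Each case is a contradiction. ∎

### A.3 Proof of Lemma 3.3

Set $X_i=F_i(U,T)$, which is permitted by (S1). The sink $Z_{s,i}$ sees every latent variable except $T_s$, and every source except $X_i$. By (S2), all values of $T_s$ consistent with this information give the same value of $X_i$. So each sink can compute the whole source vector $X$.

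Append to one $U_S$ an independent table $(z(x))_x$, indexed by the source vectors of positive probability. The entry $z(x)$ is drawn from the conditional law under $P$ of all the sinks given $X=x$. Every sink sees this table and outputs its own coordinate of $z(X)$. The resulting law is $P$. ∎

### A.4 Proof of Lemma 4.2

The factorisation below is an instance of the entropy splitting of Csiszár et al. (1990). We derive it directly.

Let $p$ be the given law and $\rho(a,b)$ its marginal on the first two coordinates. Maximise
$$\sum_{a,b:\,\rho(a,b)>0}\rho(a,b)\log(\alpha_a+\beta_b)$$
over $\alpha,\beta\ge0$ with $\sum_a\alpha_a+\sum_b\beta_b=1$. A maximiser exists, and it has $\alpha_a+\beta_b>0$ on the support of $\rho$. Put
$$\pi(a,b)=\frac{\rho(a,b)}{\alpha_a+\beta_b}$$
on this support, and $\pi=0$ elsewhere.

The partial derivatives of the objective are the row and column sums of $\pi$. By optimality they are all at most some $\lambda$, with equality whenever the corresponding variable is positive. Multiplying each by its variable and summing gives $\lambda=\sum_{a,b}\rho(a,b)=1$.

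Thus $\pi$ is doubly substochastic. By the Birkhoff–von Neumann theorem, it is a convex combination of incidence matrices of partial matchings. So there is a random matching $M\subseteq\mathcal X_1\times\mathcal X_2$ with $\mathbb P((a,b)\in M)=\pi(a,b)$. It always covers every $a$ with $\alpha_a>0$ and every $b$ with $\beta_b>0$. Attach to each pair $(a,b)\in M$ a point drawn from $p(\cdot\mid x_1=a,x_2=b)$.

Let $w=\sum_a\alpha_a$. To define $F$, store the matching and its attached points in $U_1$, and let $T_0$ take the value $a$ with probability $\alpha_a/w$. Output the point attached to the pair covering $T_0$.

Then $F_1=T_0$, and $F$ uses no $U_i$ with $i\ne1$, so (S1) holds. Changing $T_0$ changes both of the first two coordinates, so (S2) holds.

Define $F'$ symmetrically, using $\beta$ and $U_2$. If either scheme has weight zero, omit it. For $x$ with $(x_1,x_2)=(a,b)$ in the support of $\rho$,
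$$w\,\mathbb P(F=x)+(1-w)\,\mathbb P(F'=x)=(\alpha_a+\beta_b)\,\pi(a,b)\,p(x\mid a,b)=p(x).\qquad∎$$

### A.5 Proof of Lemma 4.3

Let $T_1,\dots,T_{r-1}$ be fair bits, and let $T_r$ be uniform on $[0,1)$. The density of $T_1+\dots+T_r$ is at most the largest point probability of $\mathrm{Bin}(r-1,1/2)$. This is at most $r^{-1/2}$, by the standard bound $\binom{2m}{m}4^{-m}\le(2m+1)^{-1/2}$.

Let $\Phi$ be the distribution function of the sum, and put $R=\Phi(T_1+\dots+T_r)$. Then $R$ is uniform on $[0,1)$. Changing one $T_s$ moves the sum by at most one, and hence moves $R$ by at most $r^{-1/2}$.

Partition $[0,1)$ into consecutive half-open intervals of lengths $w_1,\dots,w_N$. Let $J$ be the index of the interval containing $R$, and set $F=F^J$. Since $J$ is independent of $(U,T_0)$, the law of $F$ is the required mixture. Since $J$ does not depend on $U$, (S1) holds.

To check (S2), first change $T_0$. This leaves $J$ fixed, and $F^J$ satisfies (S2). Next change $T_s$ with $s\ge1$. Either $J$ stays fixed, or it moves between two indices with total weight at most $r^{-1/2}$ strictly between them. The two corresponding schemes are compatible by assumption.

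Finally, $F$ depends on $T_r$ only through a partition into finitely many intervals, so $T_r$ can be replaced by a finite-valued variable. ∎

### A.6 Proof of Proposition 4.4

**Step 1: two separated regions.** Fix a set $I$ of $1000$ coordinates that are not quiet. Each $i\in I$ has a set $C_i\subseteq\mathcal X_i$ with probability in $[\eta,1-\eta]$. Indeed, take the most likely value if its probability is at least $\eta$. Otherwise, accumulate values until their total probability first reaches $\eta$.

Let $X,X'$ be independent with law $p$. Let $D$ count the $i\in I$ for which exactly one of $X_i,X_i'$ lies in $C_i$. Then
$$\mathbb E D\ge2000\,\eta(1-\eta)=3.992 .$$
Since $D\le2+1000\cdot\mathbf 1(D\ge3)$, we obtain $\mathbb P(D\ge3)\ge0.001992$.

Replace each $C_i$ by its complement independently with probability $1/2$, and define
$$\ell(x)=\#\{i\in I:x_i\in C_i\}.$$
Given $X$ and $X'$, the difference $\ell(X)-\ell(X')$ is a sum of $D$ independent fair signs. If $D\ge3$, it has absolute value at least three with probability at least $1/8$. For this it suffices that the first three signs agree with the sign of the remaining sum, counting zero as positive. We can therefore fix the sets $C_i$ so that
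$$\mathbb P\big(|\ell(X)-\ell(X')|\ge3\big)\ge0.000249.\tag{1}$$

Let $c=0.000062$, and let $a$ be the least integer with $p(\ell\le a)\ge c$. We claim that $p(\ell\ge a+3)\ge c$. Otherwise $\ell$ lies outside $\{a,a+1,a+2\}$ with probability less than $2c$. The left side of (1) is then less than $4c=0.000248$, a contradiction.

**Step 2: mixing.** Partition $\mathcal X$ into the layers
$$L_0=\{\ell\le a\},\quad L_1=\{\ell=a+1\},\quad L_2=\{\ell=a+2\},\quad L_3=\{\ell\ge a+3\}.$$
By Lemma 4.2, the restriction of $p$ to $L_j$ is a weighted sum of the laws of two basic schemes $A_j,B_j$ with values in $L_j$. We label them so that $A_j$ has the larger weight, and ignore terms of weight zero.

Since $|\ell(x)-\ell(x')|\le d(x,x')$, schemes from layers whose indices differ by at least two are compatible.

The schemes $A_0$ and $A_3$ each have weight at least $c/2$. Split each into three copies of equal weight, so that every copy has weight at least $c/6>10^{-5}=r^{-1/2}$. Arrange the terms in the order
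$$A_2,\ \mathbf{A_0},\ B_2,\ \mathbf{A_0},\ B_3,\ \mathbf{A_0},\ \mathbf{A_3},\ B_0,\ \mathbf{A_3},\ A_1,\ \mathbf{A_3},\ B_1 .$$
Consecutive terms are compatible. Two nonconsecutive terms are either copies of the same scheme, or have a bold term strictly between them. Lemma 4.3 now applies. ∎

### A.7 Proof of Proposition 4.5

Fix a set $K$ of five quiet coordinates, with most likely values $y_i$. Define the *level* of a point by
$$\ell(x)=\#\{i\in K:x_i\ne y_i\}.$$
Let $m=p(\ell\le2)$, so that $m\ge p(\ell=0)\ge1-5\eta$. Let $q=p(\cdot\mid\ell\le2)$.

**Step 1: disjoint events.** For each $j\in K$, let $U_j$ name one of the six pairs in $K\setminus\{j\}$, uniformly at random. For a pair $J\subset K$, let $E_J$ be the event that all three variables $U_j$ with $j\in K\setminus J$ name $J$.

Then $\mathbb P(E_J)=1/216$, and $E_J$ does not depend on $U_i$ for $i\in J$. The events $E_J$ are disjoint, because any two pairs miss a common element of $K$.

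**Step 2: two basic schemes.** Assign each point $x$ of level one or two to a pair $J(x)\subset K$ containing $\{i\in K:x_i\neq y_i\}$. For every pair $J$,
$$\sum_{x:\,J(x)=J}\ell(x)\,q(x)\le\sum_{i\in J}q(x_i\ne y_i)\le\frac{2\eta}{1-5\eta}=\frac2{495}<\frac1{216}.$$
We can therefore define a variable $W_J$ that equals each $x$ assigned to $J$ with probability $216\,\ell(x)\,q(x)$, and is *idle* otherwise. Store $W_J$ in some $U_j$ with $j\in K\setminus J$. Also store a point $W_0\sim q(\cdot\mid\ell=0)$ in some $U_j$ with $j\in K$. All these components are independent of each other and of the names.

Define $F$ and $F'$ as follows.

- $F=W_J$ if $E_J$ occurs and $W_J$ is not idle. If there is no such $J$, then $F=W_0$.
- $F'=W_J$ if $E_J$ occurs and $W_J$ is a point of level one. If there is no such $J$, then $F'=W_0$.

Neither function depends on any $T_s$, so (S2) holds. Neither depends on $U_i$ for $i\notin K$, which gives (S1) for those coordinates.

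For $i\in K$, the $i$th coordinate of either function equals $y_i$ unless the output is some $W_J$ with $i\in J$. It is therefore determined by the events $E_J$ and variables $W_J$ with $i\in J$. None of these depends on $U_i$, so (S1) holds here too.

The schemes $F$ and $F'$ are compatible, since either they agree or their levels are two and zero.

Both schemes give probability $q(x)$ to each point of level one. They give probabilities $2q(x)$ and $0$ respectively to each point of level two. Both distribute their remaining mass according to $q(\cdot\mid\ell=0)$. Hence
$$q=\tfrac12\mathrm{Law}(F)+\tfrac12\mathrm{Law}(F').$$

**Step 3: mixing.** By Lemma 4.2, the restriction of $p$ to $\{\ell\ge3\}$ is a weighted sum of the laws of basic schemes $A,B$ with values in that set. We again ignore terms of weight zero. Both schemes are compatible with $F'$, whose level is at most one.

Use the order
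$$F,\ F',\ A,\ F',\ B,$$
giving weight $m/2$ to $F$ and weight $m/4$ to each copy of $F'$. Any two incompatible terms have a copy of $F'$ between them, and $m/4>r^{-1/2}$. Lemma 4.3 gives a scheme with law $p$. ∎

### A.8 Proof of Theorem 4.1

By Propositions 4.4 and 4.5, every law on $\mathcal X$ is the law of a scheme. The graph is therefore unfalsifiable by Lemma 3.3. It has no pivot by Proposition 3.1, so it fails the HLP condition by Proposition 2.2. ∎

### A.9 Proof of Theorem 5.1

Write $U_{ij}$ for $U_{\{i,j\}}$.

**Part 1.** By Lemma 3.3, it suffices to find a scheme with any given nonempty support $\Sigma\subseteq\mathcal X$. The conditional law of the sinks can then be chosen freely. We use the following elementary fact.

> $(*)$ A point at distance one from each of two distinct points $x,x'$ agrees with them wherever they agree with each other.

Let $\Gamma$ be the graph on $\Sigma$ that joins points at Hamming distance at least two.

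*Case 1: $\Gamma$ is connected.* We first show that its diameter is at most four. Otherwise it has a shortest path $x^0,\dots,x^5$, on which nonconsecutive points are at Hamming distance one. By $(*)$ applied to $x^0$ and $x^2$, the points $x^4$ and $x^5$ can differ only in the single coordinate where $x^0$ and $x^2$ differ. This contradicts their adjacency in $\Gamma$.

Fix $o\in\Sigma$. For each $x\in\Sigma$, choose $o=\gamma_0(x),\dots,\gamma_4(x)=x$, with consecutive terms equal or adjacent in $\Gamma$. Let the nine variables $T_0,\dots,T_8$ be uniform on $\Sigma$. If some $x$ occurs exactly $5+j$ times with $j\ge0$, output $\gamma_j(x)$. Otherwise output $o$.

Now change one $T_s$. If some $x$ occurs at least six times before or after the change, the output moves by at most one step along the sequence for $x$. Otherwise the output remains $o$. This is a scheme with support $\Sigma$.

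*Case 2: $\Gamma$ is disconnected.* Then $\Sigma$ splits into two nonempty parts, with every point of one at distance one from every point of the other.

Suppose both parts have at least two points. Two distinct points of the first part differ in at most two coordinates. Applying $(*)$ to them, and then to two points of the second part, shows that only those coordinates vary on $\Sigma$. A single $U_{ij}$ can then choose a uniform point of $\Sigma$.

Suppose instead that one part is $\{o\}$, so every other point differs from $o$ in exactly one coordinate. Let each $U_{ij}$ name $i$, $j$ or neither, uniformly at random. Say that $i$ *wins* if every $U_{ij}$ with $j\ne i$ names it. At most one index wins, each can win, and it is possible that none does.

If $i$ wins and some point of $\Sigma$ differs from $o$ in coordinate $i$, output a uniformly chosen such point, storing this choice in one of the $U_{ij}$. Otherwise output $o$. This is a scheme with support $\Sigma$.

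**Part 2.** Suppose the law is realised, with arbitrary latent variables. We absorb all private noise into the $U_{ij}$, so that $X=X(U,T)$.

Resample one $T_s$ independently. If all sources other than $X_i$ are unchanged, then $Z_{s,i}$ is unchanged, and so almost surely $X_i$ is unchanged too. Thus resampling almost surely does not move $X$ between $0$ and a unit vector. This holds for every $s$, so
$$f:=\sum_iX_i$$
is almost surely a function of $U$ alone. It is a fair bit, so $\operatorname{Var}f=1/4$.

For almost every $t$, the indicators $X_i(U,t)$ are almost surely mutually exclusive and sum to $f(U)$. Fix such a $t$, and let $q_i(t)$ be their means. Let $\theta_{ij}$ be the probability of the event
$$\{\mathbb P(X_i(U,t)=1\mid U_{ij})>0\}.$$

The variables $X_i(U,t)$ and $X_j(U,t)$ are conditionally independent given $U_{ij}$, and their product is zero. Hence $\theta_{ij}+\theta_{ji}\le1$. For fixed $i$, the displayed events are independent over $j$, and $X_i(U,t)=1$ almost surely implies all of them. Hence $q_i(t)\le\prod_{j\ne i}\theta_{ij}$.

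For any set $I$ of $n$ indices, it follows that
$$\prod_{i\in I}q_i(t)\le\prod_{\{i,j\}\subseteq I}\theta_{ij}\theta_{ji}\le2^{-n(n-1)}.$$
So the $n$th largest $q_i(t)$ is at most $2^{-(n-1)}$. In particular, all but the seven largest sum to at most $2/128$.

We now choose disjoint sets $I_1,I_2,I_3$ in turn, each of size at most seven. At step $h$, the union $I$ of the earlier sets has at most $14$ elements. Since $\mathbb E\,q_i(T)=1/256$, we can choose $t_h$ as above with $\sum_{i\in I}q_i(t_h)\le7/128$. Let $I_h$ consist of the indices of the seven largest $q_i(t_h)$, with those in $I$ removed. Then
$$\mathbb E\Big[\Big(f-\sum_{i\in I_h}X_i(U,t_h)\Big)^2\Big]\le\frac{2+7}{128}.$$

Let $\Pi_h$ be conditional expectation given the variables $U_{ij}$ for which $\{i,j\}$ meets $I_h$. The sum in the last display is a function of these variables, so $\|f-\Pi_hf\|_2^2\le9/128$.

The $\Pi_h$ are commuting orthogonal projections. No pair meets three disjoint sets, so $\Pi_1\Pi_2\Pi_3f=\mathbb Ef$. As in the Efron–Stein inequality, we use the orthogonal decomposition
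$$f-\mathbb Ef=(f-\Pi_1f)+\Pi_1(f-\Pi_2f)+\Pi_1\Pi_2(f-\Pi_3f).$$
It gives $\operatorname{Var}f\le27/128<1/4$, a contradiction. ∎
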